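# Proliferation of spurious structural changes in MMD-based segmentation: unsupervised, supervised and semi-supervised approaches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what changepoint algorithms based on the maximum mean discrepancy (MMD) do after they have split a segment that contains no change. We show that such a split adds two degrees of freedom to the scan statistic near the cut, and that the permutation $p$-values of both resulting pieces tend to zero. We apply this to the algorithms of Chakrabarty, Chakraborty and De (2025). At level $\alpha$, the unsupervised algorithm returns the true number $K_0$ of changepoints with limiting probability $(1-\alpha)^{K_0+1}$, and all the remaining probability escapes to infinity. The surplus estimates of the supervised algorithm form a single cluster. The semi-supervised algorithm controls its familywise error when the upper bound supplied to it is at most $K_0+1$. For any larger bound its familywise error rate tends to one. The results hold for every bounded continuous characteristic kernel, without conditions on eigenvalue decay.

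## 1 Introduction

Binary segmentation tests a sequence for a change, cuts it at the most likely location, and repeats the operation on the two pieces. Its theory usually ends at the first mistake: one shows that, with high probability, no homogeneous segment is ever cut. Yet tests are run at fixed levels, so mistakes do occur. Methods that over-segment and then prune make them on purpose. It therefore matters what happens next.

Chakrabarty, Chakraborty and De (2025), henceforth CCD, propose three MMD-based algorithms for functional and metric-space data. DESC-U is binary segmentation with permutation tests. DESC-S makes a prescribed number of cuts, and CCD prove that an overspecified run still finds every true change. DESC-SS runs DESC-S up to an upper bound and then removes cuts by permutation tests, with a Bonferroni correction intended to control the familywise error rate. CCD give no theorem on the number of changepoints returned by DESC-U or DESC-SS.

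The null behavior of a single standardized scan goes back to Darling and Erdős (1956). Its maximizer is known to drift to the boundary; see Csörgő and Horváth (1997) and Erlemann, Lockhart and Yao (2020). Bai (1997) showed that binary segmentation locates fixed mean changes within $O_{\mathbb P}(1)$. Fang, Li and Siegmund (2020) approximate false positive probabilities of segmentation methods, and Cai and Zhou (2026) calibrate a bootstrap binary segmentation that is correct with asymptotic probability at least $1-\alpha$. These results do not describe the output after a first error. Hyun et al. (2021) and Jewell, Fearnhead and Witten (2022) correct tests at estimated changepoints for selection in Gaussian models. Closest to our question is a remark of Matteson and James (2014, end of Section 3) that the number of spurious estimates of their related E-Divisive procedure is geometric. Their statistic and stopping rule differ from those studied here, for which the answer turns out to be very different.

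The main contributions of this paper are the following.

1. We determine the order of the rate at which the scan exceeds a high level next to a spurious cut. It is larger than the permutation rate by a diverging factor (Theorem 3.2).
2. We obtain the limit law of the number of changepoints returned by DESC-U. It is supported on $\{K_0,\infty\}$ (Theorem 4.2).
3. We locate the surplus estimates of DESC-S (Theorem 5.1).
4. We show that DESC-SS controls its error with one surplus estimate and fails with probability tending to one with two (Theorem 6.1).

Section 2 explains the mechanism and Section 3 treats a single segment. Sections 4–6 treat the three algorithms, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2 An Oracle Analysis of a Spurious Split

Let $Z_1,\dots,Z_n$ be independent observations in a separable metric space. Fix $K_0\ge0$ and $0=\gamma^{(0)}<\dots<\gamma^{(K_0+1)}=1$, and put $\tau_j=\lfloor n\gamma^{(j)}\rfloor$. The observations in $J_j^0=(\tau_{j-1},\tau_j]$ have law $F_j$, and $F_j\ne F_{j+1}$. Let $\phi$ be the feature map of a kernel, and let $\bar\phi_I$ be the average of $\phi(Z_i)$ over $i\in I$. For $I=(a,b]$ and $a<t<b$, define
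$$U_I(t)=\sqrt{\frac{(t-a)(b-t)}{b-a}}\,\big(\bar\phi_{(a,t]}-\bar\phi_{(t,b]}\big).$$
Then $\|U_I(t)\|^2/|I|$ is the weighted squared MMD that CCD call $\rho$. We call $v_t=\log\{(t-a)/(b-t)\}$ the *logit* of $t$ in $I$.

Suppose that $J$ is cut at $\hat\tau$, and let $I$ be the piece containing $t\neq\hat\tau$. With logits taken in $J$,
$$\|U_I(t)\|=\frac{\|U_J(t)-rU_J(\hat\tau)\|}{\sqrt{1-r^2}},\qquad r=e^{-|v_t-v_{\hat\tau}|/2}.\tag{1}$$
Indeed, the coefficient vectors of $U_J(t)$ and $U_J(\hat\tau)$ are unit vectors with inner product $r$. That of $U_I(t)$ is a unit vector in their span, orthogonal to the second.

The following picture serves only as motivation. For homogeneous scalar Gaussian features, $U_J$ is an Ornstein–Uhlenbeck process in logit time. By (1), $U_I$ records its standardized increments from $\hat\tau$. Seen from a fixed point, these increments are locally Brownian. Seen from the maximizer, they resemble a three-dimensional Bessel process (Williams, 1974; Asmussen, Glynn and Pitman, 1995). Thus $\chi^2_1$ variables become $\chi^2_3$ variables, whose tail at $u$ is about $u$ times heavier. Permuting the data destroys this structure, so the critical value makes no allowance for it.

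## 3 Changepoint Detection: A Segment Without Change

A point $t$ is *admissible* in a segment $I$ of length $m$ if it is at distance at least $h_n(m)$ from both ends.

**Assumption 1.** $\delta_n\to0$, $n\delta_n\to\infty$, and $m\delta_n\le h_n(m)\le n\delta_n$ for $m\le n$.

**Assumption 2.** The kernel is fixed, bounded, continuous and characteristic, and no $F_j$ is a point mass.

The conditions on $\delta_n$ are those of CCD. The condition on $h_n$ allows a common trimming fraction, a common minimal length, or the fraction $\delta_m$ when $\delta_m$ decreases and $m\delta_m$ increases.

Let $M(I)$ be the maximum of $\|U_I(t)\|$ over admissible $t$, and let $\hat\tau(I)$ be a maximizer. Let $p(I)$ be the proportion of orderings of the data in $I$ that give a larger maximum. A segment without admissible points has $p(I)=1$ and is never cut. We write "whp" for "with probability tending to one".

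A deterministic segment $J$ is *nearly pure* if its endpoints stay within a bounded distance of those of some $J_j^0$. By a union bound over finitely many offsets, the results below extend to random endpoints with $O_{\mathbb P}(1)$ errors. Relabel so that $J=(0,N]$, and put $\bar t=\min(t,N-t)$, $\hat\tau=\hat\tau(J)$ and $\bar\tau=\min(\hat\tau,N-\hat\tau)$.

Let $\Sigma\neq0$ be the covariance operator of $\phi(Z)$ under $F_j$. Rescale the kernel so that the largest eigenvalue of $\Sigma$ is $1$, and let $d$ be its multiplicity. Rescaling affects none of the algorithms. Set
$$L=\log(1/\delta_n),\qquad u=2\log L+d\log\log L,\qquad D=u^2.$$
The first theorem collects what we need about $J$ before it is cut.

**Theorem 3.1.** *Under Assumptions 1 and 2, the following hold for nearly pure $J$.*

*(a) $M(J)^2\ge u-O_{\mathbb P}(1)$ and $\max_{\bar t\ge n\delta_n^3}\|U_J(t)\|^2\le u+O_{\mathbb P}(1)$.*

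*(b) For every $\ell=o(L)$, whp $n\delta_ne^{\ell}\le\bar\tau\le ne^{-\ell}$.*

*(c) $p(J)-p(J_j^0)\to0$ in probability, and $p(J_j^0)$ is asymptotically uniform on $[0,1]$.*

In a permuted segment, the probability that $\|U\|^2$ exceeds $u+x$ in a logit range of length $\ell$ is at most of order $(\ell/L)e^{-x/2}$, up to a negligible term (Lemma S2). Next to a spurious cut, this rate is multiplied by $u$.

**Theorem 3.2.** *Under Assumptions 1 and 2, let $I$ be either piece of a nearly pure $J$ cut at $\hat\tau$. Let $\ell$ and $x$ be deterministic, with $\sqrt L\le\ell=o(L)$ and $0\le x\le3\log u$, and put*
$$\Lambda=u\,(\ell/L)\,e^{-x/2}.$$

*(a) If $\Lambda\to\infty$, then whp there are at least $c\Lambda$ points $t$ with $\|U_I(t)\|^2\ge u+x$ whose distances from $\hat\tau$ lie in $[\bar\tau e^{-\ell},\bar\tau e^{-D}]$ and have successive ratios at least $e^D$. Here $c>0$ is a constant.*

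*(b) If $\Lambda\to0$, then whp $\|U_I(t)\|^2\le u+x$ for all $t$ with $|t-\hat\tau|\ge\bar\tau e^{-\ell}$ and $|v_t-v_{\hat\tau}|\le D$, the logits being taken in $J$.*

**Corollary 3.3.** *Both pieces satisfy*
$$M(I)^2\ge2\log L+(d+2)\log\log L-O_{\mathbb P}(1),\qquad p(I)=O_{\mathbb P}(1/\log L).$$

Thus both pieces are declared heterogeneous at any fixed level, even when all the observations are i.i.d.

## 4 Multiple Changepoint Detection: Unsupervised Scenario

Algorithm DESC-U starts from $(0,n]$ and cuts a current segment $I$ at $\hat\tau(I)$ whenever $p(I)<\alpha$. Let $\hat K_U$ be the final number of cuts. We first record a kernel version of the localization result of Bai (1997).

**Lemma 4.1.** *Under Assumptions 1 and 2, let the endpoints of $I$ be within $O_{\mathbb P}(1)$ of $\tau_i$ and $\tau_j$, where $j\ge i+2$. Then $\min_{i<l<j}|\hat\tau(I)-\tau_l|=O_{\mathbb P}(1)$. Moreover, for some $c>0$, whp $M(I)^2\ge cn$ and $p(I)\le e^{-cn}$.*

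**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For fixed $\alpha\in(0,1)$ and every sequence $0\le k_n=o(\log L)$,*
$$\mathbb P(\hat K_U=K_0)\to(1-\alpha)^{K_0+1},\qquad \mathbb P(\hat K_U>K_0+k_n)\to1-(1-\alpha)^{K_0+1}.$$

*(b) If $\alpha=\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$, then $\hat K_U=K_0$ whp.*

In particular, $\mathbb P(\hat K_U=K_0+k)\to0$ for every fixed $k\ge1$. The expected number of false changepoints diverges at every fixed level, however small.

## 5 Multiple Changepoint Detection: Supervised Scenario

The split-and-merge steps of Algorithm DESC-S amount to the following rule, applied $K$ times: cut the current segment with the largest *score* $M(I)^2/|I|$ at $\hat\tau(I)$. Theorem 5.2 of CCD shows that the true breakfractions are recovered when $K>K_0$. The next result shows where the other estimates go.

**Theorem 5.1.** *Under Assumptions 1 and 2, let $K=K_0+k$ with $k\ge1$ fixed. The first $K_0$ cuts are within $O_{\mathbb P}(1)$ of distinct true changepoints. Let $J$ be the segment that is cut next. For every $\ell=o(L)$, whp all $k$ surplus cuts lie within $\bar\tau e^{-\ell}$ of $\hat\tau(J)$.*

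## 6 Multiple Changepoint Detection: Semi-Supervised Scenario

Algorithm DESC-SS receives fixed bounds $K_l\le K_u$ and starts from the $K_u$ cuts of DESC-S. When $k$ cuts remain, it assigns to each the $p$-value of the union of its two adjacent segments. It stops if $k=K_l$ or if all these values are below $\alpha/k$. Otherwise it deletes a cut with the largest value and repeats. Let $\hat K_{SS}$ be the final number of cuts.

**Theorem 6.1.** *Suppose that Assumptions 1 and 2 hold and that $K_l\le K_0\le K_u$.*

*(a) If $K_u\le K_0+1$ and $\alpha$ is fixed, then $\liminf\mathbb P(\hat K_{SS}=K_0)\ge1-\alpha$.*

*(b) If $K_u\ge K_0+2$, then $\hat K_{SS}\ge K_0+2$ whp. This holds for fixed $\alpha$, and more generally whenever $\alpha_n\log L\to\infty$.*

Two surplus cuts protect each other: each is an endpoint of the segment on which the other is tested.

**Remark 1.** At level $\alpha_n=(\log L)^{-1/2}$, DESC-U is consistent, whereas DESC-SS with a correct bound $K_u\ge K_0+2$ is wrong whp. CCD (Remark 1) prefer backward elimination to a forward version, which makes $K_l$ cuts by DESC-S and continues with DESC-U up to $K_u$. By the proof of Theorem 4.2(b), the forward version is consistent at this level.

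**Remark 2.** CCD approximate $p(I)$ using $R$ random permutations. For fixed $R$, Theorem 6.1(b) is unchanged, since its proof uses boundedly many tests, each with $p(I)=o(1)$. Theorem 4.2(a) holds for constant $k_n$, with $\alpha$ in the limits replaced by the size $\lceil\alpha R\rceil/(R+1)$. To see this, let $x\to\infty$ slowly in its proof, and note that a run with boundedly many cuts performs boundedly many tests.

## 7 Concluding Remarks

For $\alpha=0.05$, the first limit in Theorem 4.2(a) is $90.3\%$ when $K_0=1$ and $85.7\%$ when $K_0=2$. CCD report frequencies of 81–95% and 75–92%, respectively. The proliferation of false cuts is driven by the factor $u\asymp\log\log(1/\delta_n)$ and so sets in very slowly. It is compatible with the good performance of DESC-SS that CCD report for $n\le600$, and it contradicts none of their theorems. It does rule out a general familywise error guarantee for that algorithm.

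We have obtained only a lower bound on the number of false cuts of DESC-U, and its true order is open. We also do not know whether $\hat K_{SS}=K_u$ whp when $K_u>K_0+2$. Data-dependent bandwidths are not covered.

# Supplementary Material

## Proofs of Mathematical Results

We write $\delta=\delta_n$, take $n$ large, and use $c,C$ for positive constants. Besides textbook facts on Gaussian processes and martingales, we use the following results.

- **Pinelis (1994).** Partial sums of independent centered Hilbert-valued variables with norms at most $b$ satisfy $\mathbb P(\max_{t\le m}\|S_t\|\ge x)\le2e^{-x^2/(2mb^2)}$.
- **Hoeffding (1963, Theorem 4).** The mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. The proof applies verbatim to vectors.
- **Strassen (1965).** If $\mathbb P(\Gamma\in E)\le\mathbb P(\operatorname{dist}(\Gamma',E)\le a)+b$ for all closed $E$, then some coupling has $\mathbb P(\operatorname{dist}(\Gamma,\Gamma')>a)\le b$.
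- **Borell (1974), Royen (2014).** A centered Gaussian measure is log-concave, and closed symmetric convex sets are positively correlated under it.

By the definition of $u$,
$$y^de^{-y^2/2}\asymp e^{-x/2}/L\qquad\text{when }y^2=u+x,\ |x|\le u/2.\tag{S1}$$

On a nearly pure $J=(0,N]$, let $\xi_i$ be $\phi(Z_i)$ minus the mean embedding of $F_j$, and let $S_t=\sum_{i\le t}\xi_i$. Boundedly many observations are *foreign*, that is, not drawn from $F_j$. Replacing them by fresh draws changes $U_J(t)$ by $O(\bar t^{-1/2})$.

Apply Pinelis's inequality to the $O(\delta^{-3})$ half-overlapping windows of dyadic length at least $n\delta^3$. It shows that whp
$$\|S_b-S_a\|\le L\sqrt{(b-a)\vee n\delta^3}\qquad(0\le a<b\le N).\tag{S2}$$
The same bound holds for sums of $\xi_i\otimes\xi_i-\Sigma$ in Hilbert–Schmidt norm. Call a segment *regular* if its empirical feature covariance is within $1/L$ of $\Sigma$ in operator norm. Then whp every subsegment of $J$ of length at least $n\delta e^{\sqrt L}/2$ is regular.

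With $m_1=t-a$ and $m_2=b-t$, we have
$$U_{(a,b]}(t)=\sqrt{\frac{m_2}{m_1+m_2}}\,\frac{S_t-S_a}{\sqrt{m_1}}-\sqrt{\frac{m_1}{m_1+m_2}}\,\frac{S_b-S_t}{\sqrt{m_2}}.$$
Suppose that (S2) holds and that all endpoints are at least $n\delta^2$ from $t$. Then $\|U\|\le2L$, and each of the following operations changes $U$ by $O(Le^{-D/6})=o(1/u)$:

- **(M1)** moving an endpoint by at most $Ce^{-D/3}$ times its distance from $t$;
- **(M2)** moving an endpoint between two positions that are both at least $ce^{D/3}$ times as far from $t$ as the other endpoint is.

Finally, let $X(v)=e^{-v/2}\widetilde W(e^v)$, where $\widetilde W$ is a Brownian motion with covariance $\Sigma$. This Ornstein–Uhlenbeck process is stationary and reversible. The Gaussian version of the argument for (S2) gives, with probability $1-o(1/L)$,
$$\|X(v)\|\le L,\qquad\|X(v)-X(v')\|\le L\sqrt{|v-v'|\vee\delta}\qquad(|v|,|v'|\le2L).\tag{S3}$$

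**Lemma S1.** *Let $G$ be centered Gaussian, with a covariance of bounded trace that is within $1/L$ of $\Sigma$. For $y^2\asymp u$,*
$$\mathbb P(\|G\|>y)\le Cy^{d-2}e^{-y^2/2},\qquad \mathbb E(\|G\|-y)_+\le Cy^{d-3}e^{-y^2/2}.$$
*Both $\mathbb E[\|G\|^2;\|G\|>y]$ and $\mathbb P(\sup_{[0,1]}\|X\|\ge y)$ are at most $Cy^de^{-y^2/2}$.*

*Proof.* The first $d$ eigenvalues are at most $1+1/L$, and the others are bounded away from $1$. Hence $\|G\|^2\le(1+1/L)(\chi_d^2+V)$, where $V$ is independent of $\chi^2_d$ and $\mathbb Ee^{(1/2+c)V}\le C$ for a small $c$. Splitting according to whether $V\le(1-c)s$ gives $\mathbb P(\chi^2_d+V>s)\le Cs^{d/2-1}e^{-s/2}$ for $s\ge1$. The bounds on $G$ follow by integration. For $X$, apply Lévy's maximal inequality to $\widetilde W$ on $O(u)$ intervals of logarithmic length $1/u$. ∎

**Lemma S2.** *Let $\mathcal T$ be a set of points of a segment $I$ whose logits lie in an interval of length $\lambda\in[1,7L]$. Let stars refer to a uniformly random ordering of $I$.*

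*(a) $\mathbb P^*(\max_{\mathcal T}\|U_I^*\|>y)\le C\lambda e^{-cy^2}$ for all $y>0$.*

*(b) If $I$ is regular and $|x|\le4\log u$, then $\mathbb P^*(\max_{\mathcal T}\|U^*_I\|^2>u+x)\le C(\lambda/L)e^{-x/2}+CL^{-c}$.*

*Proof.* Let $m=|I|$. By symmetry, consider $t\le m/2$. If $C_t$ is the centered permuted partial sum, then $N_t=mC_t/(m-t)$ is a martingale and $\|U_I^*(t)\|\le\|N_t\|/\sqrt t$. For convex nondecreasing $f\ge0$, Doob's and Hoeffding's inequalities give
$$f(a)\,\mathbb P^*\Big(\max_{t\le s}\|N_t\|\ge a\sqrt s\Big)\le\mathbb Ef\Big(\frac m{m-s}\frac{\|\tilde S_s\|}{\sqrt s}\Big),\tag{S4}$$
where $\tilde S_s$ is a centered sum drawn with replacement. Taking $f(z)=e^{cz^2}$ on $O(\lambda)$ dyadic blocks and using Pinelis's inequality proves (a).

In (b), the points with $t\le L^{12}$ or $t\ge m/L$ contribute $O(L^{-c})$, by (a). Cover the others by $O(\lambda u)$ blocks $[s(1-1/u),s]$ with $L^{12}\le s\le m/L$. Put $y^2=u+x$, $a=y\sqrt{1-1/u}$ and $f(z)=(z-a+u^{-1/2})_+$.

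Smoothing $f$ at width $\epsilon$ changes it by $O(\epsilon)$ and makes the third derivative of $f(\|\cdot\|)$ of order $\epsilon^{-2}$. Lindeberg's replacement argument therefore substitutes a Gaussian $G$ with the empirical covariance for $\tilde S_s/\sqrt s$, at cost $O(\epsilon+\epsilon^{-2}s^{-1/2})$. For $\epsilon=s^{-1/6}$ this is $O(L^{-2})$. By (S4) and Lemma S1, each block contributes at most
$$C\sqrt u\,\{\mathbb E(\|G\|-y+Cu^{-1/2})_++L^{-2}\}\le Cy^{d-2}e^{-y^2/2}+C\sqrt u\,L^{-2}.$$
Sum over the blocks and use (S1). ∎

Admissible logits lie in $[-L,L]$. Hence, for $0\le x\le4\log u$,
$$I\text{ regular and }M(I)^2\ge u+x\quad\Longrightarrow\quad p(I)\le Ce^{-x/2}.\tag{S5}$$

The next lemma uses the method of Yurinskii (1977). Coupling inner products instead of vectors avoids any condition on the eigenvalues.

**Lemma S3.** *For $\varepsilon\in(0,1/2)$ there is $\theta\in(0,\varepsilon/9)$ with the following property. Put $\eta=\delta^\theta$ and $H=n\delta^{1-\varepsilon}$. The data can be coupled with $X$ so that whp*
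$$|\langle U_J(s),U_J(t)\rangle-\langle X(v_s),X(v_t)\rangle|\le\eta^3\qquad\text{whenever }\bar s,\bar t\ge H.$$

*Proof.* Since $H\ge\delta^{-\varepsilon}$, we may replace the foreign observations. Choose a maximal $\eta^8$-separated set of the logits in question. It has at most $\eta^{-9}$ elements. By (S2) and (S3), rounding to this grid changes inner products by $O(L^2\eta^4)$.

Write $U_J(t)=\sum_ic_i(t)\xi_i$. Then
$$b_i:=\max_{\bar t\ge H}|c_i(t)|\le\{H\vee\min(i,N+1-i)\}^{-1/2},\qquad\text{so}\qquad\sum_ib_i^3\le CH^{-1/2}.$$
Let $\Gamma$ be the Gram matrix of $U_J$ on the grid. With Gaussian $\xi_i$ it would have the law of the corresponding Gram matrix $\Gamma'$ of $X$.

Given a closed set $E$ of matrices, mollification gives a function $f$ with values in $[0,1]$ that equals $1$ on $E$ and $0$ at sup-distance more than $\eta^4$ from $E$. Its first three derivatives are bounded by $\eta^{-C_0}$ for an absolute constant $C_0$. Replace the $\xi_i$ by Gaussian vectors one at a time. The Gram map is quadratic, and all the hybrid sums have bounded moments. Taylor's formula thus gives
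$$|\mathbb Ef(\Gamma)-\mathbb Ef(\Gamma')|\le C\eta^{-C_1}\sum_ib_i^3\le C\delta^{\varepsilon/2-C_1\theta},$$
with $C_1$ absolute. Take $\theta$ small and apply Strassen's theorem. Extend the coupling of $\Gamma$ and $\Gamma'$ to the data and $X$ by conditional distributions. ∎

Consecutive logits in this range differ by $O(1/H)=o(\eta^8)$. So (S3) lets us pass between logits and real times with an error of at most $L\eta^4$ in $X$.

**Lemma S4.** *Let $q\in\{d,d+2\}$, let $\mathbf B$ be a standard Brownian motion of dimension at most $d+3$, and fix $r_0>0$. Let $\psi$ map the unit sphere of $\mathbb R^q$ to unit vectors, with $|\psi(g)-\psi(g')|\ge r_0|g-g'|$. For $|x|\le4\log u$ and $\sqrt L/2\le\ell\le L$, put $\Lambda_q=u^{(q-d)/2}(\ell/L)e^{-x/2}$. With probability at least $1-e^{-c\Lambda_q}-o(1)$, a given interval $[z_0,z_0e^\ell]$ contains at least $c\Lambda_q$ times $z$, with successive ratios at least $e^{2D}/2$, at which*
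$$\sup_g\langle\psi(g),\mathbf B(z)\rangle\ge\sqrt{(u+x)z}.$$
*The bounds are uniform in $\psi$ and $z_0$.*

*Proof.* Let $y^2=u+x+1$, and let $A$ be a large constant. Take a maximal $(A/y)$-separated set of points $g$, and the times $z\in[1,e^D]$ with $\log z\in(A/y)^2\mathbb Z$. This gives $\asymp Dy^{q+1}$ standard normal variables $\langle\psi(g),\mathbf B(z)\rangle/\sqrt z$. The correlation $r$ of two of them satisfies
$$1-r\ge c\min\{1,\ |\log(z/z')|+|g-g'|^2\}.$$
Considering their sum shows that both exceed $y$ with probability at most $\bar\Phi(y)e^{-y^2(1-r)/4}$, where $\bar\Phi$ is the normal tail. For one fixed variable, the exponential factors add up to at most $C\sum_{j\ge1}j^qe^{-cA^2j}+o(1)\le1$. By Bonferroni's inequality, some variable exceeds $y$ with probability at least $cDy^qe^{-y^2/2}$.

Put $z_i=z_0e^{3Di}$. By scaling, this bound applies to $\mathbf B(z_i+z)-\mathbf B(z_i)$ for $z\in[z_ie^D,z_ie^{2D}]$. These processes are independent, and at least $\ell/(4D)$ of them fit in the interval. By (S1) the expected number of successes is at least $c\Lambda_q$, and Chernoff's bound applies. Finally, whp $|\mathbf B(z_i)|\le L\sqrt{z_i}$ for all these $i$. Restoring $\mathbf B(z_i)$ then changes the standardized values by $O(Le^{-D/2})=o(1/u)$. ∎

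### Proof of Theorem 3.1

(a) Once the foreign observations are replaced, $J$ is exchangeable and whp regular. Lemma S2(b) then gives the upper bound. The replacement is negligible when $\bar t>L$. When $\bar t\le L$, Lemma S2(a) shows that the norms are $O_{\mathbb P}(\sqrt{\log\log L})$, before or after replacement.

For the lower bound, apply Lemma S3 with $\varepsilon=1/4$. Let $\Pi$ be the projection on the top eigenspace of $\Sigma$. Apply Lemma S4 to $\Pi\widetilde W$ on $[1,e^{L/2}]$, with $q=d$, $\psi$ the identity, and $x$ a large negative constant.

(b) Define the *core* $\mathcal C_\varepsilon=\{t:n\delta^{1-\varepsilon}\le\bar t\le n\delta^\varepsilon\}$. The logits of the other admissible points lie in three intervals of length $O(\varepsilon L)$. So, for any constant $A$,
$$\mathbb P(\hat\tau\notin\mathcal C_\varepsilon)\le\mathbb P(M(J)^2\le u-A)+C\varepsilon e^{A/2}+o(1).$$
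Hence
$$\lim_{\varepsilon\to0}\limsup_n\mathbb P(\hat\tau\notin\mathcal C_\varepsilon)=0,\tag{S6}$$
which implies (b). The positions of the foreign observations played no role, so (S6) also holds for a random ordering of $J$.

(c) We use the two-permutation device of Hoeffding (1952). Fix $\varepsilon$, and call the first and last $\lfloor n\delta^\varepsilon\rfloor$ entries of a list its *ends*. Let $M^\circ$ be the maximum, over $n\delta^{1-\varepsilon}\le t\le n\delta^\varepsilon$, of $t^{-1/2}$ times the norm of the sum of the first $t$ or the last $t$ of the $\xi$'s in the list.

Consider three lists: $J_j^0$ and two independent random orderings of $J$. In the ends of the last two, use fresh draws to replace every entry that is foreign or occurs in the ends of an earlier list. The resulting variables $M_0^\circ,M_1^\circ,M_2^\circ$ are i.i.d., say with distribution function $G_n$.

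Each entry is replaced with probability $O(\delta^\varepsilon)$. Given the orderings, apply Doob's inequality on $O(L)$ dyadic blocks. It shows that the replacements change $M^\circ$ by $O_{\mathbb P}(\sqrt L\,\delta^{\varepsilon/2})$. The endpoint offsets, and the passage from $U_J(t)$ to normalized partial sums, cost $O_{\mathbb P}(L\delta^{\varepsilon/2})$. Thus whp the core maxima of $J$ and of its two reorderings are within $\delta^{\varepsilon/3}$ of $M^\circ_0,M^\circ_1,M^\circ_2$.

By Lemma S3, $M_0^\circ$ is whp within $\eta$ of the supremum of $\|X\|$ over two intervals of length $\asymp L$. Let $F$ be the distribution function of this supremum. It is log-concave by Borell's theorem. By Royen's theorem, $F(y_0)\ge2^{-CL}$ for a large constant $y_0$. Therefore, for $y\ge y_0+1$,
$$F(y+3\eta)-F(y)\le\log F(y+3\eta)-\log F(y)\le CL\eta.$$
Also $F(y_0+2)\to0$. So $G_n$ gives mass $o(1)$, uniformly, to intervals of length $\eta$, and $V_n=1-G_n(M_0^\circ)$ is asymptotically uniform.

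Let $M_1,M_2$ be the full statistics of the two reorderings. Then
$$\mathbb E(p(J)-V_n)^2=\mathbb P\{M_1\wedge M_2>M(J)\}-2\,\mathbb E[V_n;M_1>M(J)]+\mathbb EV_n^2.$$
The right side is zero if $M(J),M_1,M_2$ are replaced by $M^\circ_0,M^\circ_1,M^\circ_2$. By (S6) and $\delta^{\varepsilon/3}=o(\eta)$, the error of this replacement vanishes as $n\to\infty$ and then $\varepsilon\to0$. The same $V_n$ serves for $J$ and for $J_j^0$, which proves (c). ∎

### Proof of Theorem 3.2

We first treat $X$. Fix $A>0$ and $\theta\in(0,1)$, and put $\eta=\delta^\theta$. Call $v$ a *peak* if $\|X(v)\|^2\ge u-A$ and $\|X(v')\|\le\|X(v)\|+\eta$ whenever $|v'-v|\le2$. In view of (1), put
$$\Delta(v,s)=\|X(v+s)-e^{-s/2}X(v)\|\big/\sqrt{1-e^{-s}}.$$

**Lemma S5.** *Let $\ell,x,\Lambda$ be as in Theorem 3.2. Whp the following hold at every peak $v\in[-L,L]$.*

*(a) If $\Lambda\to\infty$, then $\Delta(v,s)^2\ge u+x+1$ for at least $c\Lambda$ values $s\in[2e^{-\ell},e^{-D}/2]$ with successive ratios at least $2e^D$. The constant $c$ does not depend on $A$ or $\theta$.*

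*(b) If $\Lambda\to0$, then $\Delta(v,s)^2\le u+x-1$ for all $s\in[e^{-\ell}/2,D]$.*

*Proof.* By stationarity, it suffices to show that a peak violating the conclusion occurs in $[0,1]$ with probability $o(1/L)$.

*Step 1: passage to stopping times.* Choose $r_0>0$ so that $1-r_0^2>\|(1-\Pi)\Sigma\|$. By Lemma S1 and Gaussian concentration, outside an event of probability $o(1/L)$ we have (S3) and
$$\sup_{[0,1]}\|X\|^2\le2u,\qquad\sup_{[0,1]}\|(1-\Pi)X\|^2\le(1-r_0^2)(u-A-1).$$
Consider the positive levels $y\in\eta\mathbb Z$ with $u-A-1\le y^2\le2u$, and let $T_y=\inf\{v\ge0:\|X(v)\|\ge y\}$. Lemma S1 and (S1) give
$$\sum_y\mathbb P(T_y\le1)\le\frac{C_A}{\eta\sqrt u\,L}.\tag{S7}$$
For a peak $v\in[0,1]$, take the level with $y\le\|X(v)\|<y+\eta$. Then $T_y\le v$ and $\|X\|\le y+2\eta$ on $[0,2]$. Moreover, at every time in $[0,1]$ at which $\|X\|\ge y$, the direction $\mathbf e=X/\|X\|$ satisfies $\|\Pi\mathbf e\|\ge r_0$.

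*Step 2: change of measure.* Let $T$ be a stopping time, and work on the event that $\|X(T)\|\ge y$ and that the direction $\mathbf e$ of $X(T)$ satisfies $\|\Pi\mathbf e\|\ge r_0$. By the strong Markov property,
$$X(T+s)=e^{-s/2}\{X(T)+W(z)\},\qquad\Delta(T,s)=\|W(z)\|/\sqrt z,\qquad z=e^s-1,$$
where $W$ is a Brownian motion with covariance $\Sigma$, independent of $\mathcal F_T$. Put $\sigma^2=\langle\mathbf e,\Sigma\mathbf e\rangle\in[r_0^2,1]$ and decompose
$$W=-\beta\,\Sigma\mathbf e/\sigma+W^\perp,\qquad\beta=-\langle\mathbf e,W\rangle/\sigma.$$
Given $\mathcal F_T$, the process $\beta$ is a standard Brownian motion independent of $W^\perp$.

Let $w\in\{\eta,1/u\}$, and let $\mathcal S_w$ be the event that $\|X\|\le y+2\eta$ on $[T,T+w]$. On this event, for $z\le w$,
$$y-\sigma\beta(z)\le\|X(T)+W(z)\|\le(y+2\eta)\sqrt{1+z}\le y+2\eta+yz.$$
So $Y(z)=a+\beta(z)+\kappa z$ stays positive on $[0,w]$, where $a=3\eta/\sigma$ and $\kappa=y/\sigma$.

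Let $\mathbb Q$ be the law under which $Y$ is a three-dimensional Bessel process started at $a$ on $[0,w]$, while $W^\perp$ and the later increments of $\beta$ keep their laws and independence. Brownian motion killed at zero has density $a/Y(w)$ with respect to this Bessel process. Girsanov's theorem and the Cauchy–Schwarz inequality give, for any event $E$ determined by $W$,
$$\mathbb P(\mathcal S_w\cap E\mid\mathcal F_T)\le\mathbb E_{\mathbb Q}\Big[\frac a{Y(w)}e^{\kappa Y(w)};E\Big]\le\frac{C\eta}{\sqrt w}\,\mathbb Q(E)^{1/2}.\tag{S8}$$
The last step uses $\kappa\sqrt w\le C$, $a\le\sqrt w$, and the local integrability of $|\cdot|^{-2}$ in $\mathbb R^3$.

*Step 3: the peak is close to $T_y$.* If $v\ge T_y+\eta$, then $T'=\inf\{v'\ge T_y+\eta:\|X(v')\|\ge y\}$ is at most $1$. Apply (S8) at $T'$ with $w=1/u$, and then at $T_y$ with $w=\eta$. By (S7), this case has total probability $O(\sqrt\eta/L)$.

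Otherwise $0\le v-T_y<\eta$. Since $e^{-\ell}/2\ge\eta^{1/4}$, (S3) gives
$$|\Delta(v,s)-\Delta(T_y,s)|\le CL\eta^{3/8}\qquad(e^{-\ell}/2\le s\le D).$$
From now on take $w=1/u$. By (S7) and (S8), events $E$ with $\mathbb Q(E)\to0$ uniformly in $y$ and $\mathbf e$ contribute $o(1/L)$ in total. It therefore remains to prove the two conclusions under $\mathbb Q$ for $\|W(z)\|^2/z$, with levels $u+x+2$ and $u+x-2$, respectively.

*Step 4: the Bessel process.* Under $\mathbb Q$, write $Y=|(a,0,0)+B|$ with $B$ a standard Brownian motion in $\mathbb R^3$, and put
$$W^0=-|B|\,\Sigma\mathbf e/\sigma+W^\perp.$$
For $z\le w$ we have $\|W(z)-W^0(z)\|\le C(\eta+\sqrt u\,z)$. After division by $\sqrt z$, this is $O(1/u)$ on $[e^{-\ell}/2,u^{-3}]$ and $O(1)$ on $[u^{-3},w]$.

For (a), let $r=\|\Pi\mathbf e\|/\sigma\in[r_0,1]$ and $\mathbf f=\Pi\mathbf e/\|\Pi\mathbf e\|$. Then $\Pi\Sigma\mathbf e/\sigma=r\mathbf f$, and $\Pi W^\perp$ has covariance $\Pi-r^2\,\mathbf f\otimes\mathbf f$. Hence
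$$\|\Pi W^0\|^2=\big(r|B|+\sqrt{1-r^2}\,B'\big)^2+|B''|^2,$$
where $\mathbf B=(B,B',B'')$ is a standard Brownian motion in $\mathbb R^3\times\mathbb R\times\mathbb R^{d-1}$. On the unit sphere of $\mathbb R^3\times\mathbb R^{d-1}$, define
$$\psi(g_1,g_2)=\big(rg_1,\ \sqrt{1-r^2}\,|g_1|,\ g_2\big).$$
This map satisfies the hypothesis of Lemma S4 with $q=d+2$, and $\langle\psi(g),\mathbf B\rangle\le\|\Pi W^0\|\le\|W^0\|$. That lemma, at level $u+x+3$ on $[3e^{-\ell},e^{-D}/2]$, proves (a).

For (b), note that $|B(1)|$ has density $2b^2\mathbb I(b>0)$ with respect to the standard normal law, and that $|B(1)|\le\|W^0(1)\|/r_0$. Let $G\sim N(0,\Sigma)$ and $\zeta^2\asymp u$. Lemma S1 gives
$$\mathbb Q(\|W^0(1)\|>\zeta)\le C\,\mathbb E[\|G\|^2;\|G\|>\zeta]\le C\zeta^de^{-\zeta^2/2}.$$
Further,
$$\max_\pm\big\|\pm|B|\,\Sigma\mathbf e/\sigma+W^\perp\big\|=\sup_{|g|\le1}\big\|\langle g,B\rangle\,\Sigma\mathbf e/\sigma+W^\perp\big\|$$
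is a seminorm of the Brownian motion $(B,W^\perp)$, and both signs give the same law. By Lévy's inequality,
$$\mathbb Q\Big(\sup_{z\le1}\|W^0(z)\|>\zeta\Big)\le C\zeta^de^{-\zeta^2/2}.$$
Cover $[e^{-\ell}/2,u^{-3}]$ by $O(\ell u)$ intervals $[z(1-1/u),z]$. By scaling and (S1), $\|W^0(z)\|^2/z$ exceeds $u+x-3$ on this range with probability $O(\Lambda)=o(1)$.

The remaining range $[u^{-3},e^D]$ consists of $O(D)$ dyadic blocks. There we have
$$\|W(z)\|\le\|W^0(z\wedge w)\|+\|W(z)-W(z\wedge w)\|+C\sqrt z.$$
So $\|W(z)\|^2/z$ exceeds $u/2$ on this range with probability $O(De^{-cu})=o(1)$. ∎

We now prove Theorem 3.2. Fix a small $\varepsilon$ and a large $A$, and use the coupling of Lemma S3. Suppose that $\hat\tau\in\mathcal C_{2\varepsilon}$ and $M(J)^2\ge u-A+1$. All $t$ with $|v_t-v_{\hat\tau}|\le D+1$ then satisfy $\bar t\ge H$ and are admissible. On this range the coupling and rounding errors in the norm are $o(\eta)$, so $v_{\hat\tau}$ is a peak.

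Apply Lemma S5 to $X$ and to its time reversal. By (1), $\|U_I(t)\|^2$ is a function of inner products of $U_J$, and here $1-r^2\ge c\eta^{1/4}$. It therefore differs from the corresponding $\Delta^2$ by $o(1)$. Since $\bar\tau=o(N)$, we also have $|t-\hat\tau|=(1+o(1))\,\bar\tau\,|v_t-v_{\hat\tau}|$ when the logit difference is $o(1)$. This gives both conclusions. By (S6) and Theorem 3.1(a), the excluded event has arbitrarily small limiting probability. ∎

### Proof of Corollary 3.3

Let $\omega\to\infty$ arbitrarily slowly. Take $\ell=L/\omega$ and define $x$ by $ue^{-x/2}=\omega^2$, so that $\Lambda=\omega$. By Theorem 3.1(b), whp $I$ is regular and the points in Theorem 3.2(a) are admissible. Hence whp $M(I)^2\ge u+2\log u-4\log\omega$, and (S5) gives $p(I)\le C\omega^2/u$. ∎

### Proof of Lemma 4.1

We may take $I=(a,b]$ deterministic. Put $m=b-a$, $z=(t-a)/m$ and $C_t=\sum_{a<s\le t}(\phi(Z_s)-\bar\phi_I)$. Then
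$$\|U_I(t)\|^2/m=\Psi(z,C_t/m),\qquad\Psi(z,y)=\frac{\|y\|^2}{z(1-z)}.$$
By the law of large numbers, $C_t/m$ converges uniformly in probability to a nonzero piecewise linear function $g(z)$, with kinks at the rescaled changepoints. Since $\|C_t\|\le C\min(t-a,b-t)$, the convergence of $\Psi(z,C_t/m)$ to $\Psi(z,g(z))$ is also uniform.

On a piece where $g(z)=(1-z)g_0+zg_1$, the limit equals
$$\|g_0\|^2\frac{1-z}z+2\langle g_0,g_1\rangle+\|g_1\|^2\frac z{1-z}.$$
As in the oracle analysis of CCD, this is strictly convex or identically zero. The positive maximum is therefore attained only at kinks, where the left derivative is positive and the right derivative is negative.

Let $\tau_l$ correspond to such a kink, and let $\epsilon$ be small. The mean value theorem for $\Psi$ shows that whp, for all $|t-\tau_l|\le\epsilon n$,
$$\|U_I(t)\|^2-\|U_I(\tau_l)\|^2\le-c|t-\tau_l|+C\Big\|\sum_{t\wedge\tau_l<s\le t\vee\tau_l}\{\phi(Z_s)-\mathbb E\phi(Z_s)\}\Big\|.$$
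By the strong law, the right side is negative once $|t-\tau_l|$ exceeds an $O_{\mathbb P}(1)$ quantity. This proves the localization. The uniform limit gives $M(I)^2\ge cn$. Lemma S2(a) and $L\le\log n$ then give the bound on $p(I)$. ∎

### Proof of Theorem 4.2

The output does not depend on the order in which segments are processed. By Lemma 4.1 and induction, the algorithm whp reaches $K_0+1$ segments whose endpoints are within $O_{\mathbb P}(1)$ of the true ones. By Theorem 3.1(c), their $p$-values are asymptotically independent and uniform. This proves (b) and the first limit in (a).

Suppose that one of these segments, $J$, is cut. By symmetry, let $\hat\tau\le N/2$. Fix $x$ so large that (S5), applied at $x-1$, gives $p<\alpha$. Choose $\sqrt L\le\ell=o(L)$ with $\Lambda/(k_n+1)\to\infty$.

Let $t=\hat\tau+s$ be one of the points that Theorem 3.2(a) supplies in the right piece. By Theorem 3.1(b), applied with $2\ell$, we have $s\ge n\delta e^\ell$. We claim that the output contains a cut in
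$$(\hat\tau+se^{-D/3},\ \hat\tau+se^{D/3}).$$
Otherwise the output segment $(a,b]$ containing $t$ is obtained from $(\hat\tau,N]$ by (M1) and (M2). It is regular, $t$ is admissible in it, and $\|U_{(a,b]}(t)\|^2\ge u+x-1$. Its $p$-value is then below $\alpha$, which is impossible for an output segment.

The displayed intervals are disjoint for the different values of $s$. So there are at least $c\Lambda>k_n$ surplus cuts. ∎

### Proof of Theorem 5.1

Segments covered by Lemma 4.1 have scores bounded away from zero, while nearly pure segments have scores $O(L^2/n)$. The first assertion follows by induction. We may assume that the conclusions of Theorems 3.1 and 3.2 hold for all $K_0+1$ resulting segments, and hence for $J$. By symmetry, let $\hat\tau\le N/2$.

Choose $\omega\to\infty$ so slowly that $L/\omega^{2k}\ge\ell$ and $\omega^{2k+1}=o(u)$. Put $\ell_i=L/\omega^{2i}$, and define $x_i\to\infty$ by $ue^{-x_i/2}=\omega^{2i+1}$. We show by induction that the first $i$ surplus cuts lie in $[\hat\tau(1-e^{-\ell_i}),\hat\tau]$. This is trivial for $i=1$. Assume it for some $i<k$, and let $b$ be the leftmost surplus cut.

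Apply Theorem 3.2(a) with $(\ell_i/2,x_i)$, for which $\Lambda=\omega/2$. Together with (M1) and Theorem 3.1(b), it gives
$$M((0,b])^2\ge u+x_i-1.$$
The score of $(0,b]$ is thus at least $1/\hat\tau\ge e^{\sqrt L}/n$. All current segments outside $(0,\hat\tau]$ have length $\asymp n$ and, by (S2), score $O(L^2/n)$. So the next cut lies in $(0,\hat\tau]$. If it lies in $(b,\hat\tau]$, the induction step is complete.

Otherwise it is $\hat\tau((0,b])$. Consider an admissible point $t$ of $(0,b]$ with $t\le\hat\tau(1-e^{-\ell_{i+1}})$. It is at least $b\delta\ge n\delta^2$ from both ends.

- If $v_{\hat\tau}-v_t\le D$, apply Theorem 3.2(b) with $(\ell_{i+1},x_i-3)$, for which $\Lambda=O(1/\omega)$. With (M1), it gives $\|U_{(0,b]}(t)\|^2\le u+x_i-2$.
- If $v_{\hat\tau}-v_t>D$, then (M2) and Theorem 3.1(a) give $\|U_{(0,b]}(t)\|^2\le u+O_{\mathbb P}(1)$, uniformly in $t$.

In neither case is $t$ a maximizer. This completes the induction. ∎

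### Proof of Theorem 6.1

Call the first $K_0$ cuts of DESC-S *genuine*. By Theorems 3.1(b) and 5.1, whp each is at distance at least $n\delta e^{\sqrt L}$ from all other cuts. Suppose that all genuine cuts are still present. By (S2), the feature averages on the two sides of each are within $o(1)$ of two distinct mean embeddings. Its squared test statistic is therefore at least $ce^{\sqrt L}$. By Lemma S2(a), its $p$-value is at most $CL\exp(-ce^{\sqrt L})=o(\alpha_n)$. A deleted cut has $p$-value at least $\alpha_n/K_u$, so no genuine cut is ever deleted. For the same reason, the algorithm stops if only genuine cuts remain.

(a) This settles the case $K_u=K_0$. If $K_u=K_0+1$, the surplus cut is tested on one of the $K_0+1$ nearly pure segments. By Theorem 3.1(c), with probability at least $1-\alpha-o(1)$ all their $p$-values are at least $\alpha/(K_0+1)$. On that event the surplus cut is deleted.

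(b) Choose $\omega\to\infty$ with $\omega^2=o(\alpha_nu)$. Put $\ell=L/\omega$ and define $x$ by $ue^{-x/2}=\omega^2$. Cuts are deleted one at a time, so it suffices to show that the algorithm stops if exactly two surplus cuts $s_1<s_2$ remain.

By Theorem 5.1, both lie in $J=(0,N]$, within $\bar\tau e^{-\ell}$ of $\hat\tau$. They are tested on $(0,s_2]$ and $(s_1,N]$, which are regular. Apply Theorem 3.2(a) with $(\ell/2,x)$ to both pieces of $J$. Then use (M1) to move the endpoint $\hat\tau$ to $s_2$ in the left piece and to $s_1$ in the right piece. The points so obtained are admissible by Theorem 3.1(b), so both tested segments have $M^2\ge u+x-1$.

By (S5), both $p$-values are at most $C\omega^2/u=o(\alpha_n)$. All $K_0+2$ tests therefore reject, and the algorithm stops. ∎
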